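# UNCOMPUTABLE RADII OF CONVERGENCE FOR NEWTON'S METHOD AND A SIXTH ORDER SOLVER ON POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which numbers occur as the radius of the largest Euclidean convergence ball about a simple zero, placed at the origin, of a polynomial system with integer coefficients. For Newton's method in each dimension $d\ge18$, and for a family of sixth order solvers with rational parameter in each dimension $d\ge36$, the finite radii are exactly the positive lower semicomputable reals. Thus the radius can be uncomputable. Moreover, no algorithm estimates it within a constant factor. For Newton's method we also show that convergence from an integer starting point is undecidable for one fixed quadratic system, and that at a singular zero the order of convergence can be uncomputable.

2020 *Mathematics Subject Classification*: 65H10, 65J15, 03D78.

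*Key words and phrases*: local convergence, radius of convergence, Newton's method, Jarratt-type method, computability.

## 1. Introduction

A local convergence theorem for the equation

$$F(x)=0 \tag{1.1}$$

gives a ball of starting points from which a solver is certain to find a solution $x_*$. Much work has gone into enlarging such balls. We ask whether the largest one can be found.

We consider Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

and the methods

$$\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\qquad T_n=F'(x_n)^{-1}F'(y_n),\\
z_n&=x_n-H(T_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-W(T_n)F'(x_n)^{-1}F(z_n),
\end{aligned} \tag{1.3}$$

where $H,W\in\mathbb Q(t)$, $H(1)=W(1)=1$ and $H'(1)=-3/4$. The choice

$$H(t)=\frac58+\frac3{8t^2},\qquad W(t)=\frac{1+b_1t}{b_2+b_3t},\qquad b_3=\frac{5b_1+3}2,\quad b_2=b_1-b_3+1,$$

with rational $b_1\ne-1$, gives the sixth order family for which Argyros and George [1] obtained a convergence radius from conditions on $F'$ alone; see also [2]. The second substep is printed in [1] with $F(y_n)$, but the proof there uses $F(x_n)$, as we do.

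Call $F:\mathbb R^d\to\mathbb R^d$ *admissible* if its components are polynomials with integer coefficients, $F(0)=0$, and $F'(0)$ is invertible. For a fixed method, define

$$r(F)=\sup\{r:\ \text{all }x_n\text{ are defined and }x_n\to0\text{ whenever }\|x_0\|<r\},$$

where the norm is Euclidean.

As a simple example, take $F(x)=x-x^3$. Newton's map is $-2x^3/(1-3x^2)$. It decreases $|x|$ when $0<x^2<1/5$ and interchanges $\pm1/\sqrt5$. Hence $r(F)=1/\sqrt5$, and one might expect $r(F)$ to be algebraic in general.

The radii in [1, 7, 14, 17] are lower bounds for $r(F)$. Some are optimal over a class of operators, but they need not be exact for a given equation. The set of good starting points for Newton's method is known to be undecidable in the real number model [4]. That result already holds for a cubic in one variable, and concerns neither rational inputs nor the radius.

Turing machines have been simulated by piecewise affine maps [3, 11], transcendental analytic maps [12] and polynomial differential equations [8]. Graça and Zhong [9] constructed an analytic system with an uncomputable basin of attraction. Braverman and Yampolsky [5] characterized, by one-sided computability, the conformal radii of quadratic Siegel discs with computable parameter. These are the closest precedents known to us. In our problem the solver is prescribed and the data are finitely many integers.

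A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. Such a number need not be computable [15]. We prove the following.

- For admissible $F$, the finite values of $r(F)$ are exactly the positive lower semicomputable numbers. This holds for (1.2) in each dimension $d\ge18$ and for (1.3) in each dimension $d\ge36$.
- In these dimensions no algorithm estimates $r(F)$ within a constant factor.
- For one admissible quadratic system, it is undecidable whether (1.2) converges to $0$ from a given integer point.
- If singular zeros and arbitrary dimensions are allowed, the finite orders greater than $1$ of (1.2), on integer polynomial systems from rational starting points, are exactly the numbers greater than $1$ that are limits of computable rational sequences.

Section 2 contains the analysis of the radius. The other three results are proved through the examples of Section 3.

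## 2. Local convergence analysis

We first build a rational map that runs a program in the logarithms of its variables. We then make the solver iterate this map, and finally control every starting point in a ball.

Logarithms are to base $2$, and $|\cdot|$ is the maximum norm. Products and powers of vectors are taken componentwise.

Call $f:\mathbb R^k\to\mathbb R$ *tropical* if it is built from $0$ and the coordinates using $+$, $-$ and $\max$. These functions are positively homogeneous, and the class is closed under $\min$. Replace $0,+,-,\max$ in an expression for $f$ by $1,\times,/,+$. The result $\hat f$ is a quotient of nonzero polynomials with nonnegative integer coefficients. Since $0\le\log(2^a+2^b)-\max(a,b)\le1$, induction gives a computable constant $C_f$ with

$$|\log\hat f(X)-f(\log X)|\le C_f,\qquad X\in(0,\infty)^k. \tag{2.1}$$

For linear $f$ we take $\hat f$ to be a monomial, so that $C_f=0$. This is the dequantization of Maslov and Viro [18]. Kato [10] used it to compare rational and piecewise linear dynamics.

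A *counter machine* has states $1,\dots,m$ and counters $c_1,\dots,c_\nu\in\{0,1,\dots\}$. A *case* consists of a state $q$ and the set of counters that vanish. For each case the program specifies the next state $q'$, increments $i_j\in\{-1,0,1\}$ that keep the counters nonnegative, and an output, which is $1$, $2$ or a blank. Minsky's simulation of Turing machines by two counters [13, Chapter 14] gives two facts.

- **(M₁)** From a program for an infinite word in the letters $1,2$, one can construct a two-counter machine that prints this word, with blanks inserted, when started in state $1$ with zero counters.
- **(M₂)** For some two-counter machine it is undecidable, given $a$, whether it ever prints $1$ when started in state $1$ with counters $(a,0)$.

The *code* of a configuration at scale $U>0$ is

$$p=(U,S,A_1,\dots,A_\nu)=U(1,q,2^{-c_1},\dots,2^{-c_\nu}).$$

To each case attach the cone defined by

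$$|S-qU|\le \tfrac14U,\qquad \tfrac78U\le A_j\le\tfrac98U\ \text{ if }c_j=0,\qquad 0\le A_j\le\tfrac34U\ \text{ if }c_j>0.$$

Distinct cones meet only at $0$. Hence any integer linear forms $L_\iota$, one for each cone, are restrictions of one tropical function. Indeed, let $d_\iota\ge0$ be a tropical function that vanishes exactly on cone $\iota$, and take $\max_\iota(L_\iota-Jd_\iota)$ with a large integer $J$.

Assign an even *multiplier* $M\ge4$ to each case. Choose a tropical map $g$ and tropical functions $o_1,o_2$ such that, on each cone,

$$g(p)=M(U,q'U,2^{-i_1}A_1,\dots,2^{-i_\nu}A_\nu),\qquad
o_j(p)=\begin{cases}U&\text{if the output is }j,\\0&\text{otherwise.}\end{cases}$$

**LEMMA 2.1.** *Start a machine in state $1$ with counters at most $a$. Let $C\ge1$ and $U_*\ge2^{a+8}mC$. Suppose that $p_0$ is within $C$ of the initial code at scale $U_*$, and that $|p_{n+1}-g(p_n)|\le C$. Then $p_n$ lies in the cone of the $n$th configuration, and $U_n\ge3^nU_*/2$.*

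*Proof.* We use induction on $n$. We have $U_0\ge U_*/2$ and $U_{n+1}\ge4U_n-C\ge3U_n$. Also $|S_n-q_nU_n|\le(m+1)C\le U_n/4$.

The ratio $2^{c_j}A_j/U$ equals $1$ for a code and is preserved by an exact step. Since $c_j\le a+n$, the perturbation at time $n$ changes it by at most

$$\frac{(2^{a+n}+9/8)C}{U_n}\le\frac{2^{a+3}C}{U_*}\Big(\frac23\Big)^n.$$

These bounds sum to less than $1/8$. Thus the ratio stays in $[7/8,9/8]$, which gives the remaining inequalities of the cone. ∎

The next lemma gives a rational map whose behaviour changes at a prescribed threshold.

**LEMMA 2.2.** *Let $\Lambda\ge1$ be an integer and let $\beta\in[0,\Lambda-1]$ be lower semicomputable. There are a constant $C_1$ and polynomial maps*

$$P:\mathbb R^8\to\mathbb R^8,\qquad Q:\mathbb R^8\to\mathbb R,\qquad\lambda:\mathbb R\to\mathbb R^8,$$

*with nonnegative rational coefficients and no terms of degree below $21$, that have the following property. Put $G(\xi)=P(\xi^8)/(1+Q(\xi^8))$. Let $|t|\le2^\Lambda$, and let $(\xi_n)$ be a finite or infinite sequence with*

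$$e:=|\xi_0-\lambda(t^8)|+\sum_n|\xi_{n+1}-G(\xi_n)|\le1. \tag{2.2}$$

*Then:*

(a) *$\log(2+|\xi_n|)\le C_133^n$;*

(b) *if the sequence is infinite and $\log|t|+e<\beta$, then $\xi_n\to0$;*

(c) *if the sequence is infinite, $e=0$ and $\log|t|\ge\beta$, then $|\xi_n|\to\infty$.*

*Proof.* Let $\beta_j\uparrow\beta$ be a computable sequence of nonnegative rationals. Form a word in which the $j$th letter $1$ is followed by enough letters $2$ to bring their total to $\lfloor j\beta_j\rfloor$. Take the machine given by (M₁). If $N_i(n)$ counts the letters $i$ printed in its first $n$ steps, then

$$N_1(n)\to\infty,\qquad N_2(n)\le\beta N_1(n),\qquad N_2(n)/N_1(n)\to\beta. \tag{2.3}$$

Take all multipliers equal to $4$, and take the first component of $g$ to be $4U$.

For $\xi\in\mathbb R^8$ with nonzero coordinates, let $\ell_0,\dots,\ell_7$ be the logarithms of their absolute values. Define the *registers*

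$$(U,S,A_1,A_2,V,Y,Z)=(\ell_1-\ell_0,\dots,\ell_7-\ell_0),\qquad p=(U,S,A_1,A_2).$$

The first four run the machine, $V$ stores $\log|t|$, and $Y,Z$ compare it with $\beta$. Put $D=4(m+2\Lambda+3)$ and $K=2D+1$. Define tropical functions of $\ell$ by

$$\begin{gathered}
\gamma_0=0,\qquad(\gamma_1,\dots,\gamma_4)=g(p),\qquad\gamma_5=4V,\\
\gamma_6=4\big(Y+\min(V,\Lambda o_1(p))-o_2(p)\big),\qquad\gamma_7=4(Z+Y),\\
h=K\min(\ell_0,\dots,\ell_7,Z)-\max_i\gamma_i.
\end{gathered}$$

Let $C\ge1$ bound their constants in (2.1). Write $\hat h\hat\gamma_i=B_i/B$, where $B_i,B$ are nonzero polynomials with nonnegative integer coefficients. For a rational $\varepsilon\in(0,1)$ set

$$Q=(X_0\cdots X_7)^{21}B,\qquad P_i=\varepsilon(X_0\cdots X_7)^{21}B_i.$$

Thus $G_i(\xi)$ is the value of $\varepsilon\hat h\hat\gamma_i\,Q/(1+Q)$ at $X=\xi^8$. It follows that

$$\log G_i\le\log\varepsilon+8K\min(\ell_0,\dots,\ell_7,Z)+2C, \tag{2.4}$$

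$$|\log(G_i/G_0)-8\gamma_i|\le C, \tag{2.5}$$

with no error in (2.5) for $i=1,5,7$. If all $\ell_j\ge0$, then $Q\ge1$, so

$$\log G_i\ge\log\varepsilon+8(h+\gamma_i)-2C-1. \tag{2.6}$$

Call $\xi$ *active* if its coordinates are nonzero and $\min(\ell_0,\dots,\ell_7,Z)\ge1$. Note that $G(\xi)=0$ if a coordinate vanishes. By (2.4) we can fix $\varepsilon$ so small that

$$|G(\xi)|\le\tfrac12\ \text{ for inactive }\xi,\qquad |G(\xi)|\le\tfrac12|\xi|\ \text{ for }|\xi|\le2. \tag{2.7}$$

Next choose a multiple $U_*$ of $8$ with

$$U_*\ge\max\{2^8m(C+4),\ 4\Lambda,\ 2C+1-\log\varepsilon\},$$

and define $\lambda$ by

$$\lambda(t^8)=4^{U_*}t^{168}\big(1,2^{U_*},2^{U_*},2^{U_*},2^{U_*},t^{U_*},4^{U_*},4^{U_*}\big).$$

For $t\neq0$ the registers of this vector are $U_*(1,1,1,1,\tau,2,2)$, where $\tau=\log|t|$.

Denote the terms of (2.2) by $e_0,e_1,\dots$. If some $\xi_n$ is inactive, then (2.7) gives

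$$|\xi_j|\le\tfrac32,\qquad|\xi_{j+1}|\le\tfrac12|\xi_j|+e_{j+1}\qquad(j>n).$$

In that case an infinite sequence tends to $0$.

Now suppose that $\xi_0,\dots,\xi_n$ are active. Then $t\ne0$. Each error $e_j$ changes the logarithm of a coordinate by at most $2e_j$, and so changes a register by at most $4e_j$. By (2.5) and Lemma 2.1, applied to $8g$ with constant $C+4$, the vectors $p_0,\dots,p_n$ follow the machine.

Let a bar denote division by $32^n$ at time $n$. Summing the errors, and using $2(C+4)\le U_*$, we obtain

$$\begin{gathered}
|\bar U_n-U_*|\le4e,\qquad|\bar V_n-\tau U_*|\le4e,\\
\bar Y_n\le3U_*+N_1(n)(\tau U_*+4e)-N_2(n)(U_*-4e),\\
\bar Z_n\le3U_*+\sum_{j<n}\bar Y_j.
\end{gathered} \tag{2.8}$$

Since $\tau\le\Lambda$, the register $Z_n$ is at most a fixed multiple of $(n+1)^232^n$. By (2.4), $|\xi_{n+1}|\le1+2^{8KZ_n+2C}$. Together with the bound after an inactive term, this proves (a).

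Under the hypothesis of (b),

$$\tau U_*+4e-\beta(U_*-4e)\le U_*(\tau+e-\beta)<0.$$

If every term were active, (2.3) and (2.8) would give $\bar Y_n\to-\infty$ and then $\bar Z_n\to-\infty$. This contradicts $Z_n\ge1$. So some term is inactive, and (b) follows.

For (c) we show by induction that

$$\min_i\ell_i\ge Z_n\ge U_n=32^nU_*\qquad\text{at }\xi_n. \tag{2.9}$$

This holds for $n=0$ because $\tau\ge0$. Assume it up to time $n$. Then $V_j=\tau U_j\in[0,\Lambda U_j]$ for $j\le n$, so (2.3) gives

$$\bar Y_n\ge U_*+\big(\tau N_1(n)-N_2(n)\big)U_*\ge U_*.$$

We also have $\bar Z_{j+1}=\bar Z_j+\bar Y_j$ and $\bar Y_{j+1}\le\bar Y_j+(\Lambda+1)U_*$. Hence $Y_n\le(\Lambda+2)Z_n$. It follows that $0\le\gamma_i\le DZ_n$ for every $i$, and that $h\ge(D+1)Z_n$. By (2.6) and the choice of $U_*$,

$$\log G_i(\xi_n)\ge8DZ_n\ge8\gamma_7=Z_{n+1}\ge U_{n+1}.$$

This proves (2.9), and hence (c). ∎

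We now pass from rational maps to solvers. Let $P:\mathbb R^k\to\mathbb R^k$ and $Q:\mathbb R^k\to\mathbb R$ be any polynomials with nonnegative rational coefficients and no terms of degree below $21$. Assume that $Q$ does not involve the first variable, and put

$$R(x)=\frac{P(x^8)}{1+Q(x^8)}. \tag{2.10}$$

Consider a polynomial system $F$ with rational coefficients in four blocks $x,v,u,w\in\mathbb R^k$. The blocks $v,w$ may both be absent. Write $(x_+,v_+,u_+,w_+)$ for the result of one step of the solver, and set

$$\delta=\max\{|v|,|(u,w)|^{1/20}\},\qquad\delta_+=\max\{|w_+|,|(x_+,v_+)|^{1/20}\}.$$

We use the following *conditions* (A).

**(A₁)** $F(0)=0$, $F'(0)=I$, and $F$ commutes with the interchange $(x,v)\leftrightarrow(u,w)$.

**(A₂)** There is an integer $L\ge1$ such that, whenever $\delta\le(2+|x|)^{-L}$, the step is defined and

$$|u_+-R(x)|\le(2+|x|)^L\delta,\qquad\delta_+\le(2+|x|)^L\delta^{40}.$$

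**(A₃)** The derivative of $u_+$ with respect to $(v,u,w)$ vanishes at $(x,0,0,0)$ whenever $x$ lies on the first coordinate axis.

Both solvers commute with invertible linear changes of the unknowns, and are unaffected by invertible linear changes of the equations. So under (A) they pass a vector back and forth between the blocks $x$ and $u$, applying $R$ each time.

**LEMMA 2.3.** *Conditions* (A) *can be satisfied in dimension $2k$ for method* (1.2), *and in dimension $4k$ for method* (1.3).

*Proof.* Let $E=\{v=u=w=0\}$. We work in the ring $\mathcal R$ of quotients of polynomials whose denominators are bounded away from zero on $E$. Let $\mathfrak a$ be the ideal generated by the coordinates of $v,u,w$. It consists of the elements vanishing on $E$. Let $\mathfrak b$ be generated by $\mathfrak a^{20}$ and the coordinates of $u,w$.

We shall show that each matrix inverted in the step is invertible over $\mathcal R$, and that, componentwise,

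$$u_+-R(x)\in\mathfrak a,\qquad x_+,v_+\in\mathfrak b^{40},\qquad w_+\in\mathfrak b^2. \tag{2.11}$$

This implies (A₂). Indeed, for large $L$ the finitely many denominators involved stay bounded away from zero on $\{\delta\le(2+|x|)^{-L}\}$. On that set the numerators are bounded by a power of $2+|x|$, the generators of $\mathfrak a$ by $\delta$, and those of $\mathfrak b$ by $\delta^{20}$.

*Method* (1.2). Put $a(x)=1+Q(x^8)$. Dividing each term of degree $j$ in $P(x^8)$ by $1-j$ gives a polynomial map $b$ with $b(x)-b'(x)x=P(x^8)$. Let

$$F(x,u)=\big(a(u)x-b(u),\ a(x)u-b(x)\big).$$

Condition (A₁) is clear. On $E$ the Jacobian determinant is $a(x)^k\ge1$, so the Jacobian is invertible over $\mathcal R$. The Newton equations are

$$\begin{aligned}
a(u)x_++\big(xa'(u)-b'(u)\big)(u_+-u)&=b(u),\\
a(x)u_++\big(ua'(x)-b'(x)\big)(x_+-x)&=b(x),
\end{aligned}$$

where $a'$ is a row vector. The first gives $x_+\in\mathfrak b^{40}$. The second then gives

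$$u_+\equiv R(x)+\frac{a'(x)x}{a(x)}\,u\pmod{\mathfrak b^{40}}.$$

This proves (2.11). It also proves (A₃), since $a'$ vanishes on the first axis.

*Method* (1.3). Put

$$a(x,v)=1+Q\big((x^4-\tfrac{40}{81}v)^2\big),\qquad b(x,v)=P\big(81v(v+162x^4)\big),$$

$$F=\big(a(u,w)x-b(u,w),\ \ v-x^4,\ \ a(x,v)u-b(x,v),\ \ w-u^4\big).$$

Again (A₁) is clear.

First apply the method to the small system $(x,v-x^4)$ from an arbitrary point $(x,v)$. The Newton correction is $(x,v+3x^4)$. In each pair of coordinates,

$$y=\Big(\frac x3,\frac v3-2x^4\Big),\qquad
T=\begin{pmatrix}1&0\\\frac{104}{27}x^3&1\end{pmatrix},\qquad
z=\Big(0,-\frac{x^4}9\Big),\qquad(x_+,v_+)=0. \tag{2.12}$$

Now apply it to $F$ from $(x,0,0,0)$. Then $y=(x/3,-2x^4,0,0)$. At both the starting point and $y$, the functions in the third block of $F$ satisfy

$$a=1+Q(x^8),\qquad b=0,\qquad b'=0.$$

So both Jacobians are block diagonal with respect to $(x,v)$ and $(u,w)$, and have determinant $(1+Q(x^8))^k$. The matrix $T$ is given by (2.12) on the first block and is the identity on the second. It is therefore unipotent on $E$, and all required inverses exist over $\mathcal R$. Moreover,

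$$z=(0,-x^4/9,0,0),\qquad F(z)=(0,-x^4/9,-P(x^8),0).$$

The inverse of the initial Jacobian sends $F(z)$ to $(0,-x^4/9,-R(x),0)$, which is fixed by $T$. The step thus ends at $(0,0,R(x),0)$, and $u_+-R(x)\in\mathfrak a$.

Next take a general starting point and compute modulo $\mathfrak b$. At the starting point and at $y$, the argument of $P$ in the third block lies in $\mathfrak a$, so $b,b'\in\mathfrak a^{20}$. Hence the last two blocks of the initial residual vanish, and the initial Jacobian is block diagonal. It follows in turn that the $(u,w)$-part of $y$ vanishes, that $F'(y)$ is block diagonal, and that the $(u,w)$-part of $z$ vanishes. Thus the $(u,w)$-parts of all three evaluation points lie in $\mathfrak b$.

The polynomials $a(u,w)-1$ and $b(u,w)$ have no terms of degree below $42$. Modulo $\mathfrak b^{40}$, the first two blocks therefore evolve as in the small system, and (2.12) gives $x_+,v_+\in\mathfrak b^{40}$. Modulo $\mathfrak b^3$, the last block evolves as for the equation $w=0$. So $w_+\in\mathfrak b^3$, and (2.11) holds.

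Finally, restrict $x$ to the first axis and compute modulo $\mathfrak a^2$. Since $Q$ omits the first variable, $a\equiv1$ and $a'\equiv0$ at all three evaluation points. The $u$-rows of both Jacobians are then those of the identity. By (2.12),

$$u_+\equiv b(0,-x^4/9)=P(x^8)=R(x).$$

This proves (A₃). ∎

We can now determine the radii.

**THEOREM 2.4.** *Fix method* (1.2) *and $d\ge18$, or a method* (1.3) *and $d\ge36$. A real number $\alpha$ equals $r(F)$ for some admissible $F:\mathbb R^d\to\mathbb R^d$ if and only if $\alpha$ is positive and lower semicomputable.*

*The system can be chosen so that, for $\alpha\le|t|\le2\alpha$, the iterates starting at $(t,0,\dots,0)$ are all defined and tend to infinity.*

*If $1\le\alpha\le2^{\Lambda-1}$, then $F$ can be computed from the integer $\Lambda$ and a program for a nondecreasing sequence of nonnegative rationals tending to $\log\alpha$.*

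*Proof.* Let $F$ be admissible. Its iteration map $\Phi$ is rational over $\mathbb Q$, has an open semialgebraic domain, and satisfies $\Phi(x)=O(\|x\|^2)$. Choose an open ball $\mathcal B$ about $0$, of rational radius, on which $\|\Phi(x)\|\le\|x\|/2$. In particular $r(F)>0$.

The basin of $0$ is the increasing union of the open sets $\Phi^{-n}(\mathcal B)$. By compactness, a positive rational $q$ satisfies $q<r(F)$ if and only if, for some $n$, the map $\Phi^n$ is defined on $\{\|x\|\le q\}$ and sends it into $\mathcal B$. For each $n$ this is a sentence in the first order theory of the real field, which is decidable by Tarski's theorem [16]. So the rationals below $r(F)$ can be enumerated, and a finite $r(F)$ is lower semicomputable.

Conversely, let $\alpha>0$ be lower semicomputable. After a rational scaling we may assume $\alpha\ge1$. Put $\beta=\log\alpha$, choose an integer $\Lambda\ge\beta+1$, and apply Lemma 2.2. The map

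$$R(t,\xi)=\Big(0,\ \frac{P(\xi^8)+\lambda(t^8)}{1+Q(\xi^8)}\Big)$$

has the form (2.10) with $k=9$. It satisfies

$$R(t,0)=(0,\lambda(t^8)),\qquad\partial_\xi R(t,0)=0, \tag{2.13}$$

$$|R(t,\xi)-(0,G(\xi))|\le C_2|t|\qquad(|t|\le1) \tag{2.14}$$

for some constant $C_2$. Let $F_0$ be the system given by Lemma 2.3, of dimension $18$ or $36$.

Start the solver at $(t,\zeta)$, where $|t|\le2^\Lambda$ and $\zeta$ comprises all the other coordinates. Put $s=|\zeta|$. After $n+1$ steps, let $(t_n,\xi_n)$ denote the block $u$ if $n$ is even and the block $x$ if $n$ is odd. Let $\delta_n$ measure the other blocks, as in (A₂).

For small $s$, the initial value of $\delta$ is at most $s^{1/20}$. By (A₂), (A₃), (2.13) and Taylor's formula,

$$\delta_0,\quad|t_0|,\quad|\xi_0-\lambda(t^8)|\ \le\ C_3s^2, \tag{2.15}$$

uniformly in $|t|\le2^\Lambda$.

Put $\Gamma=2^{L(C_1+1)}$ and $\eta_n=\Gamma^{33^n}\delta_n$. Suppose that $\xi_0,\dots,\xi_n$ satisfy (2.2), that $|t_n|\le1$, and that $\eta_n\le1/2$. Lemma 2.2(a) gives

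$$(2+|(t_n,\xi_n)|)^L\le\Gamma^{33^n}.$$

By (A₂) and (2.14), the next step is defined and

$$\begin{gathered}
\eta_{n+1}\le\Gamma^{34\cdot33^n}\delta_n^{40}\le\eta_n^{40}\le\tfrac12\eta_n,\\
|t_{n+1}|\le\eta_n,\qquad|\xi_{n+1}-G(\xi_n)|\le\eta_n+C_2|t_n|.
\end{gathered}$$

By (2.15), the accumulated error is at most $C_4s^2$, where $C_4=C_3(1+C_2)(1+2\Gamma)$. Hence there is $s_0>0$ such that the induction continues for all $n$ when $s\le s_0$. In that case $t_n\to0$ and $\delta_n\to0$. Lemma 2.2(b) now shows that the solver converges to $0$ whenever

$$s\le s_0,\qquad\log|t|+C_4s^2<\beta. \tag{2.16}$$

If $s=0$, all errors vanish. Lemma 2.2(c) then gives divergence to infinity for $\alpha\le|t|\le2^\Lambda$, and $2^\Lambda\ge2\alpha$.

Choose a rational $\kappa>0$ with $\kappa2^\Lambda\le s_0$ and $2C_4\kappa^24^\Lambda\le1$. Let $F(t,\zeta)$ be a nonzero multiple of $F_0(t,\kappa\zeta)$ with integer coefficients. If $t^2+\|\zeta\|^2<\alpha^2$, then

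$$\log|t|<\beta+\tfrac12\log\Big(1-\frac{\|\zeta\|^2}{\alpha^2}\Big)
\le\beta-\frac{\|\zeta\|^2}{2\alpha^2}\le\beta-C_4|\kappa\zeta|^2.$$

So (2.16) holds with $s=|\kappa\zeta|$. The solver converges to $0$ on the whole open ball of radius $\alpha$, and diverges from $(\alpha,0)$. Thus $r(F)=\alpha$. For larger $d$, append equations $x_j=0$ in new variables.

It remains to check effectivity. The machine, polynomials and constants in Lemma 2.2 are obtained explicitly from $\Lambda$ and the given program. For fixed candidates $L$, $C_3$ and a fixed rational range of $s$, conditions (A₂) and (2.15) are first order sentences. Valid candidates can therefore be found by search. The remaining constants are then explicit. ∎

**REMARK 2.5.** (a) The first part of the proof computes valid convergence radii that increase to $r(F)$. The second part shows that, in general, no computable sequence of error bounds tending to zero can accompany them.

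(b) The systems constructed have very high degree. We do not know the least dimension in which an uncomputable radius occurs.

## 3. Examples

The first two examples apply to both solvers, in the dimensions of Theorem 2.4. The last two concern Newton's method.

**EXAMPLE 3.1.** *An uncomputable radius.* Let $\mathcal K\subset\mathbb N$ be the halting set and put $\alpha=\sum_{j\in\mathcal K}4^{-j}$, following Specker [15]. This number is lower semicomputable. It is not computable, because approximations to it determine $\mathcal K$.

Theorem 2.4 gives one admissible $F$ with $r(F)=\alpha$. For $0<t\le2\alpha$, the solver converges from $(t,0,\dots,0)$ exactly when $t<\alpha$. Hence convergence is undecidable even for rational starting points on this segment, although no iteration from the segment ever breaks down.

**EXAMPLE 3.2.** *No estimate within a constant factor.* Fix $\Theta>1$. Suppose that an algorithm returns, for every admissible $F$ in dimension $d$ with finite radius, a rational $\rho$ such that

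$$\rho\le r(F)\le\Theta\rho.$$

Choose $\Lambda$ with $2^{\Lambda-1}>\Theta$. Given a Turing machine, put $\beta_j=\Lambda-1$ if it halts within $j$ steps, and $\beta_j=0$ otherwise. Theorem 2.4 computes a system whose radius is $2^{\Lambda-1}$ if the machine halts and $1$ otherwise. The machine then halts exactly when $\rho>1$, which would decide the halting problem.

Consequently, every algorithm that always returns a valid positive convergence radius underestimates $r(F)$ by arbitrarily large factors, however many derivatives it uses.

**EXAMPLE 3.3.** *There is an admissible system of degree two for which convergence of* (1.2) *to $0$ from an integer point is undecidable.* In particular, $F'$ can be globally Lipschitz.

Call a map $\sigma$ of the positive orthant, with coordinates $x_0,\dots,x_k$, a *stage* if each of its components has one of the forms

$$\frac{x_ax_b}{1+x_c},\qquad\frac{(x_a+x_b)x_0}{1+x_0}.$$

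Thus $\sigma=q/(1+l)$, with $q$ homogeneous quadratic and $l$ linear. Given a cyclic list of at least three stages $\sigma_j=q_j/(1+l_j)$, define a system in blocks $X_j$ by

$$F_j=X_j\big(1+l_j(X_{j-1})\big)+q_j(X_{j-1}).$$

It is admissible and quadratic. Suppose that $X_{j-1}=x$ is positive and that all other blocks vanish. The Newton equations give, in turn,

$$X_i^+=0\quad(i\ne j-1,j),\qquad X_{j-1}^+=0,\qquad(1+l_j(x))X_j^+=q_j'(x)x-q_j(x)=q_j(x).$$

So every step is defined, and Newton's method applies the stages cyclically.

Put $\ell_i=\log x_i$. While all coordinates are at least $1$, the two kinds of component compute $\ell_a+\ell_b-\ell_c$ and $\max(\ell_a,\ell_b)$ with error at most $1$. Stages can therefore copy, clear, add, subtract and take maxima of the registers $\ell_i-\ell_0$, while retaining $\ell_0$, all with bounded error.

Take the machine in (M₂), with all multipliers $4$, and store $p$ in the first four registers. Choose an integer $K_1$ such that $K_1U$ bounds the absolute values of the coordinates of $p$ and of all subexpressions of $g,o_1$ on the cones. Put $K=K_1+2$. One cycle consists of the following stages.

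1. Clear the other registers and evaluate $g(p)$ and $o_1(p)$, retaining $U$.
2. By repeated addition, put $3KU$ in a register $a$ and $8Ko_1$ in a register $b$.
3. Multiply all coordinates by $x_a/(1+x_0)$.
4. Move $g(p)$ to the first four registers, clear the others, and in the same stage multiply all coordinates by $x_0/(1+x_b)$.

Provided that all inputs of these stages are at least $1$, a cycle sends

$$p\mapsto g(p),\qquad\ell_0\mapsto\ell_0+3KU-8Ko_1,$$

and all its errors are bounded by a constant $C\ge1$.

Given an input $c$, start with the code of counters $(c,0)$ at scale $U_*=2^cJ$, with $\ell_0=KU_*$ and the other registers zero. Here $J$ is a large integer independent of $c$. This is an integer point computable from $c$.

By induction and Lemma 2.1, the cycles follow the machine until it prints $1$, and after $n$ such cycles

$$|\ell_0-KU_n|\le(K+1)Cn\le U_n.$$

The inputs of the next cycle then have logarithms at least $(K-1-K_1)U_n-2C\ge0$, as the induction requires.

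If $1$ is never printed, the iterates are unbounded. If it is printed, that cycle ends with every logarithm at most

$$(K+1+3K-8K+K_1)U_n+2C\le-U_n\le-J/2.$$

The system does not depend on $J$, so for large $J$ this point lies in its convergence ball. Thus Newton's method converges to $0$ exactly when the machine prints $1$, and (M₂) proves the claim.

**EXAMPLE 3.4.** *Orders at a singular zero.* For a sequence of nonzero points tending to $0$, define its order as

$$\mu=\lim_{n\to\infty}(-\log\|x_n\|)^{1/n}$$

when the limit exists. For a dominant superattracting holomorphic iteration in two variables, the order from a generic starting point is a quadratic integer [6]. Singular zeros behave differently.

*A real $\mu>1$ is the order of a Newton sequence tending to $0$ from a rational point, for some integer polynomial system with $F(0)=0$, if and only if $\mu$ is the limit of a computable sequence of rationals.* The systems we construct have $F'(0)=0$, and we do not claim that their zero is isolated.

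Necessity holds because the iterates are computable rational vectors.

For sufficiency, choose a positive integer $N$ and an even $M$ with $4<\mu^N<M$. Write $\mu^N=4^{1-\theta}M^\theta$, and take computable rationals $\theta_j\in[0,1]$ tending to $\theta$. Let the $j$th letter of a word be $2$ if $\lfloor\theta_1+\dots+\theta_j\rfloor$ increases at $j$, and $1$ otherwise. The letter $2$ has frequency $\theta$.

Add three counters to the machine given by (M₁). Two of them count the letters printed so far, and the third is spare. After each original step, transfer the first tally to the spare counter and back, using multiplier $4$. Then do the same with the second tally, using multiplier $M$. Give all other steps multiplier $4$.

The lengths of these rounds tend to infinity and have bounded successive differences. Each round is therefore negligible compared with the elapsed time, and the multiplier $M$ has frequency $\theta$.

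Use the coordinates $-\log x=(U,U+S,U+A_1,\dots,U+A_5)$. This linear change and its inverse have integer coefficients, so $g$ becomes a tropical map $f$ of $\log x$. Start $\hat f$ at the initial code with a large integer scale. This is a rational point. By (2.1) and Lemma 2.1,

$$U_{n+1}=M_nU_n+O(1),\qquad-\log\|x_n\|=U_n+O(1),$$

where $M_n$ is the $n$th multiplier. The orbit has order $\mu^N$. The delayed map

$$R(X_1,\dots,X_N)=(\hat f(X_N),X_1,\dots,X_{N-1}),$$

started with that point in every block, has a positive rational orbit of order $\mu$.

Write $R=P/a$ on $\mathbb R^k$, where $a$ and the $P_i$ are nonzero polynomials with nonnegative integer coefficients. After multiplication by $x_1^2$, they have no terms of degree below $2$. Let $P_i^{(j)}$ be the part of $P_i$ of degree $j$, and put

$$b_i=\sum_j\frac{P_i^{(j)}}{j-1},\qquad B=\sum_j\frac{P_1^{(j)}}j.$$

For $1\le i\le k$ define

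$$\phi_i(x,u)=a(x)u_i+b_i(x),\qquad\phi_{k+i}(x,u)=x_i\big(a(x)u_1+B(x)\big),$$

and let $F(x,u)=\phi(x,u)+\phi(u,x)$.

At $(x,0)$ with $x>0$, the second summand and its derivative vanish. Euler's identity shows that $(0,R(x))$ solves the Newton equations.

To see that the Jacobian is invertible, let $(\dot x,\dot u)$ lie in its kernel. Eliminating $\dot u_1$ gives

$$B\dot x_i+x_i(B'-b_1')\dot x=0\qquad(1\le i\le k).$$

Since $B>0$, we have $\dot x=cx$ for a scalar $c$. Substitution gives

$$c\sum_j\Big(\frac1j-\frac1{j-1}\Big)P_1^{(j)}(x)=0.$$

The sum is negative, so $c=0$. The first $k$ equations then give $\dot u=0$.

By symmetry, Newton's method also sends $(0,u)$ to $(R(u),0)$ for $u>0$. It therefore reproduces the orbit of $R$, and has order $\mu$. Clearing the denominators of $F$ completes the proof.
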